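# Iterated-logarithm regret in private multi-agent bandit settings with linear contextual rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents with known $d$-dimensional features return repeatedly to the same arms, regret can be bounded, provided that every arm is optimal for enough agents. The algorithms that achieve this read each agent's entire reward history on behalf of the others. What is left of bounded regret if that history must stay $(\varepsilon,\delta)$-differentially private?

Let every arm be optimal for at least $k$ agents. If the horizon $T$ is known, we show that for small $\delta$ and large $k-d$ the minimax regret is an iterated logarithm $\ln\ln\cdots\ln T$, with $\Theta(\varepsilon^2(k-d)^2/\ln(1/\delta))$ logarithms. If the horizon is unknown, $\varepsilon$ does not help at all. The best coefficient of $\ln T$ for one of $n$ agents is then exactly $(1-(n-d)\delta)_+$ times its Lai–Robbins constant for learning alone.

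**Keywords:** Multi-agent bandit, Linear contextual rewards, Bounded regret, Differential privacy

## 1. Introduction

An agent who learns alone must accept regret of order $\ln T$ [Lai and Robbins (1985)]. Kang and Kumar (2022) show that a population of returning agents can avoid this cost. If each arm is optimal for $d+1$ agents, then the rewards of those agents tell everyone else what the arm would pay, and exploration ends. The price is that a few identifiable individuals are monitored forever for the benefit of the rest. A platform may have promised that no user's history can be inferred from what the other users are shown. How many more agents per arm does it need to keep both that promise and bounded regret?

For one-time learning tasks, about $\varepsilon^{-1}\ln(1/\delta)$ users with long histories suffice [Ghazi et al. (2021)], which suggests that this many additional agents per arm will do. We show that they do not. With a known horizon, the regret remains unbounded, and $\Theta(\sqrt{K\ln(1/\delta)}/\varepsilon)$ additional agents per arm reduce it to the $K$-fold logarithm of $T$. With an unknown horizon, almost nothing is gained from the other agents until there are about $1/\delta$ of them.

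The reason is as follows. The first $t$ rewards are misleading with probability $e^{-O(t)}$, so a policy with very small regret must be able to reverse any conclusion within a time at most doubly exponential in $t$. It must be able to do so again and again, and each reversal reveals something about the agents whose data caused it. A known horizon limits the number of reversals. Without a horizon, the histories can be changed one at a time, each so late that only the $\delta$ term of the privacy guarantee lets the policy react.

## 2. The problem setting

We use the model of Kang and Kumar (2022) with Gaussian noise. There is a set $A$ of $n>d$ agents and a finite set $M$ of at least two arms. The agent features $\alpha^{(j)}\in\mathbb R^d$ are public, and any $d$ of them are linearly independent.

An *instance* is a collection $\beta=(\beta_m)_{m\in M}$ of vectors in $\mathbb R^d$ such that, for each $j$, the means $\mu_m^{(j)}=\alpha^{(j)}\beta_m$ are distinct. Write $m_j^*$ for the optimal arm of $j$, and put $\Delta_m^{(j)}=\mu^{(j)}_{m_j^*}-\mu_m^{(j)}$ and $A_m=\{j:m_j^*=m\}$. We call $j\mapsto m_j^*$ the *optimal assignment*.

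The $p$th pull of arm $m$ by agent $j$ returns $X^{(j)}_{m,p}\sim\mathcal N(\mu_m^{(j)},1)$, and these variables are independent. We call $X$ the *table*, $X^{(j)}$ the *row* of $j$, and $p$ the *index* of an entry.

Agents arrive according to independent, identically distributed renewal processes that are independent of the table. Inter-arrival times are positive, with mean $1$ and a finite exponential moment. This covers both sub-Gaussian and exponential inter-arrival times. Simultaneous arrivals are served in a fixed order. Let $N^{(j)}(t)$ count the arrivals of $j$ by time $t$, and let $N_m^{(j)}(t)$ count its pulls of $m$. Standard renewal estimates give
$$P(|N^{(j)}(t)-t|>t/8)\le Ce^{-ct},\qquad E[N^{(j)}(t)^2]\le C(1+t)^2. \tag{1}$$
Unnumbered constants $c,C>0$ may depend on the fixed problem data, but not on time. Define
$$Regret^{(j)}(T)=\sum_m\Delta_m^{(j)}N_m^{(j)}(T),\qquad Regret(T)=\sum_jRegret^{(j)}(T).$$

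A policy chooses the arm of each arriving agent from all past observations and a random seed. For $F\subseteq A$, let $V^{-F}$ be the record of all arrivals and of the arms pulled by agents outside $F$. A policy is **private** if, for every $i$, all tables $X,X'$ that differ only in row $i$, and every event $E$,
$$P(V^{-\{i\}}\in E\mid X)\le e^\varepsilon P(V^{-\{i\}}\in E\mid X')+\delta. \tag{2}$$
This is joint differential privacy [Kearns et al. (2014)], with an agent's whole history as the unit. The platform is trusted, and an agent's own pulls may depend freely on its own rewards.

Let $\Theta=\Theta(k,g)$ be the set of instances in which all means lie in $[-1,1]$, all positive gaps are at least $g>0$, and
$$|A_m|\ge k\quad\text{for all }m\in M.$$
For $k\ge d+1$ these instances admit bounded regret without privacy. When $\Theta$ is nonempty, let $R^*(T)$ be the infimum of $\sup_{\beta\in\Theta}E_\beta[Regret(T)]$ over private policies, which may depend on $T$, $k$ and $g$. Write $\ln^{(K)}$ for the $K$-fold iterate of $\ln$, and set
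$$\kappa=\frac{\varepsilon^2(k-d)^2}{\ln(1/\delta)}.$$

**Theorem 1.** *There are universal constants $c_1,C_1>0$ such that the following holds. Suppose that*
$$2\le d<k,\quad n>k|M|,\quad 0<\varepsilon\le1,\quad 0<\delta\le k^{-2},\quad \kappa\ge C_1\ln^2(1/\delta). \tag{3}$$

*(i) For all agent features and all $g$, we have $R^*(T)\le\ln^{(\lceil c_1\kappa\rceil)}T$ for all large $T$.*

*(ii) For some agent features and some $g$, we have $R^*(T)\ge\ln^{(\lceil C_1\kappa\rceil)}T$ for all large $T$.*

*(iii) For the features and $g$ in (ii), no private policy that is independent of $T$ has expected regret $o(\ln T)$ at every instance of $\Theta$.*

For example, if $\varepsilon=1$, $\delta=k^{-2}$ and $k\ge2d$ is large, the number of logarithms is of order $k^2/\ln k$. Theorem 1 is proved in Appendix A. Theorems 10 and 11 complement part (iii) with exact values.

## 3. Construction of the private counterfactual test

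For every $d$-element set $S\subseteq A$ and every $j$, there is a unique representation $\alpha^{(j)}=\sum_{i\in S}a_i\alpha^{(i)}$. These are the coefficients of the counterfactual means of Kang and Kumar. Let $\Gamma$ be the largest value of $\sum_i|a_i|$ over all $S$ and $j$, and put $\rho=g/(6\Gamma)$.

**Lemma 2.** *Suppose that the positive gaps of $\beta$ are at least $g$ and that $\beta'$ has a different optimal assignment. Then there is an arm $m$ such that $|\alpha^{(i)}(\beta_m-\beta'_m)|\ge3\rho$ for all but at most $d-1$ agents $i$.*

**Proof.** Some agent $j$ has different optimal arms in the two instances. Its mean for one of these two arms, say $m$, changes by at least $g/2$. If the means of $d$ agents for $m$ all changed by less than $3\rho$, then the mean of $j$ would change by less than $3\rho\Gamma=g/2$. ∎

A test that fails with any fixed probability is too unreliable for our purpose, so we need bounded noise. A query is *1-sensitive* if changing one row changes its value by at most $1$.

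**Lemma 3** (special case of Dagan and Kur (2022), Theorem 1). *There is a universal $C_0$ such that, for $K\ge C_0$, $0<\varepsilon\le1$ and $e^{-\sqrt K}\le\delta\le1/2$, some $(\varepsilon,\delta)$-differentially private mechanism answers $K$ adaptively chosen 1-sensitive queries, with every error at most $C_0\sqrt{K\ln(1/\delta)}/\varepsilon$ with probability one.*

Let $\Pi$ be the set of optimal assignments of instances in $\Theta$. Given $\pi\in\Pi$ and a vector $y\in\mathbb R^A$ of average rewards, count the agents who contradict a candidate $\theta\in\Theta$:
$$q_\pi(y,\theta)=\bigl|\{i:|y_i-\alpha^{(i)}\theta_{\pi(i)}|\ge\rho\}\bigr|,\qquad q_\pi(y)=\min_{\theta\in\Theta}q_\pi(y,\theta).$$
Put $w=(k-d-1)/4$.

**Lemma 4.** *Let $\pi\in\Pi$ and $\theta,\theta'\in\Theta$, and let $y,y'$ differ in at most one coordinate. If $q_\pi(y,\theta)\le2w$ and $q_\pi(y',\theta')\le2w$, then $\theta$ and $\theta'$ have the same optimal assignment.*

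**Proof.** All but at most $4w+1=k-d$ agents satisfy $|\alpha^{(i)}(\theta_{\pi(i)}-\theta'_{\pi(i)})|<2\rho$. Suppose that the optimal assignments differ, and take $m$ from Lemma 2. At least $k$ agents have $\pi(i)=m$, and at least $k-d+1$ of them violate this inequality. This is a contradiction. ∎

## 4. Private Counterfactual Test Algorithm (PCFT)

Every assignment in $\Pi$, even a wrong one, gives each arm at least $k$ agents. The algorithm therefore needs no separate exploration. It reconsiders its assignment $K$ times, on a schedule computed backwards from the horizon.

**Algorithm 1: PCFT**

Input: the agent features, $k$, $g$, $T$, an integer $K$ and a constant $B$.

1. Set $t_{K+1}=T$, $t_\ell=B\ln t_{\ell+1}$ for $\ell=K,\dots,1$, and $t_0=0$. Fix any $\pi_1\in\Pi$.
2. For $\ell=1,\dots,K$:
   - During $(t_{\ell-1},t_\ell]$, agent $i$ pulls $\pi_\ell(i)$. Let $y_i$ be its average reward in this interval, or $0$ if it does not arrive.
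   - Obtain an answer $\tilde q$ to the query $q_{\pi_\ell}(y)$ from the mechanism of Lemma 3.
   - If $\tilde q\le w$, let $\pi_{\ell+1}$ be the optimal assignment of a minimizer of $q_{\pi_\ell}(y,\cdot)$, breaking ties by a fixed order on $\Pi$. Otherwise let $\pi_{\ell+1}=\pi_\ell$.
3. During $(t_K,T]$, agent $i$ pulls $\pi_{K+1}(i)$.

### 4.1 Analysis of PCFT

The proofs for this subsection and the next are in Appendix A.

**Theorem 5.** *Assume (3) and let $K=\lfloor\kappa/(64C_0^2)\rfloor$. For a suitable $B$ and all large $T$, PCFT is private and has expected regret $O(\ln^{(K)}T)$, uniformly over $\Theta$.*

We next show that no policy achieves a number of logarithms of larger order. Call $\beta,\beta'\in\Theta$ a *pivotal pair* if they differ in only one arm $m$, and $m$ is optimal for some agent $j$ under $\beta'$ but not under $\beta$. With $A_m$ taken under $\beta$, define
$$h_i=\alpha^{(i)}(\beta'_m-\beta_m),\qquad F=\{i\in A_m:h_i\ne0\},\qquad W(t)=\sum_{i\notin A_m}N_m^{(i)}(t).$$
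We call the members of $F$ *witnesses*. Note that $W$ is a function of $V^{-F}$.

Given $R\ge1$ and $B\ge1$, set
$$\tau_0=R,\qquad b_\ell=e^{B\tau_{\ell-1}},\qquad \tau_\ell=e^{Bb_\ell}.$$
Split the indices into blocks $I_1=[1,2\tau_1]$ and $I_\ell=(2\tau_{\ell-1},2\tau_\ell]$ for $\ell\ge2$. For $z\in\{0,1\}^{F\times K}$, let $Q_z$ be the law obtained from $P_\beta$ by adding $z_{i\ell}h_i$ to $X^{(i)}_{m,p}$ for $i\in F$, $p\in I_\ell$ and $\ell\le K$. Define $\hat z_\ell=1\{W(\tau_\ell)>b_\ell\}$.

The following lemma is the key step. It shows that a policy with small regret transmits, through the pulls of the other agents, every bit on which the witnesses agree.

**Lemma 6.** *Fix $K$ and a pivotal pair with $F\neq\emptyset$. There is a $B$, independent of $R$, $T$ and the policy, with the following property. Suppose that $E[Regret(T)]\le R$ under both $\beta$ and $\beta'$, and that $\tau_K\le T$. Then for every $z$, with $Q_z$-probability at least $3/4$, the word $\hat z$ agrees with every constant column of $z$.*

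Privacy limits how many such bits can be transmitted, which gives the lower bound.

**Theorem 7.** *Assume (3). If $\Theta$ contains a pivotal pair with $1\le|F|\le k-d+1$, then $R^*(T)\ge\ln^{(\lceil C_1\kappa\rceil)}T$ for all large $T$.*

### 4.2 Analysis for an unknown horizon

In this subsection a single policy runs forever. We drop (3) and allow any $0\le\varepsilon<\infty$ and $0\le\delta\le1$. A policy is *consistent* if $E_\beta[Regret(T)]=o(T^a)$ for every instance $\beta$ and every $a>0$.

Applying (2) to $r$ rows in turn can increase a probability from $0$ to $\delta(1+e^\varepsilon+\dots+e^{(r-1)\varepsilon})$. One-time private learning relies on this exponential growth. For noisy histories that are read online, the growth disappears.

**Lemma 8.** *Let $P$ and $Q$ describe a private policy run on two tables of independent unit-variance Gaussian entries, whose means differ only in the rows of a set $F\subseteq A$. If an event $E$ determined by $V^{-F}$ has $Q(E)=0$, then $P(E)\le|F|\delta$.*

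**Lemma 9.** *Let the instances $\beta,\beta'$ differ only in arm $m$, which is optimal for $j$ under $\beta'$ but not under $\beta$. Put $h_i=\alpha^{(i)}(\beta_m'-\beta_m)$. For any $F\subseteq A\setminus\{j\}$, define*
$$J(T)=\tfrac12\sum_{i\notin F}h_i^2N_m^{(i)}(T).$$
*If a private policy has $E_{\beta'}[Regret(T)]=o(T^a)$ for all $a>0$, then*
$$P_\beta\Bigl(\liminf_{T\to\infty}J(T)/\ln T<1\Bigr)\le|F|\delta.$$

This bound is sharp, both for an individual agent and for the population.

**Theorem 10.** *For every instance $\beta$ and agent $j$,*
$$\inf\ \liminf_{T\to\infty}\frac{E_\beta[Regret^{(j)}(T)]}{\ln T}=\bigl(1-(n-d)\delta\bigr)_+\sum_{m\ne m_j^*}\frac2{\Delta_m^{(j)}},$$
*where the infimum is over consistent private policies. The same holds with $\limsup$.*

**Theorem 11.** *For every instance $\beta$,*
$$\sup\ P_\beta\bigl(Regret(\infty)<\infty\bigr)=\min\Bigl\{1,\ \delta\bigl(\min_m|A_m|-d+1\bigr)_+\Bigr\},$$
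*where the supremum is over consistent private policies.*

Both values are approached by Algorithm 2, which satisfies (2) with $\varepsilon=0$. It is tuned to $\beta$ but is consistent at every instance. Here $\rho=g/(6\Gamma)$, where $g$ is the smallest positive gap of $\beta$.

**Algorithm 2: Rank alarm**

Input: an instance $\beta$, disjoint groups of *watchers*, a set of *trusting* agents, and integers $r,L\ge1$.

1. With probability $1-\min\{1,r\delta\}$, sound the alarm at time $0$.
2. Otherwise draw an independent uniform $U_G\in\{1,\dots,r\}$ for each group $G$.
3. Watcher $i$ raises a flag the first time that it has at least $L$ rewards from some arm $m$ and their average is more than $\rho$ away from $\alpha^{(i)}\beta_m$. Only the platform sees flags.
4. Sound the alarm as soon as $U_G$ members of some group $G$ have raised flags.
5. A trusting agent pulls its $\beta$-optimal arm until the alarm. It then starts single-agent UCB afresh.

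For $d\ge2$, $n\ge d+2$ and small $\delta>0$, this does better than disclosing each history with probability $\delta$. Fewer than $d$ other histories leave the means of $j$ undetermined. By Markov's inequality, $d$ of them are disclosed with probability at most $(n-1)\delta/d$, which is less than $(n-d)\delta$.

## 5. Concluding remarks

Under privacy, a population that knows when a campaign ends can reduce its regret to an iterated logarithm. A population of $o(1/\delta)$ agents that does not know this is asymptotically no better off than agents who learn alone.

Without privacy, bounded regret from diverse contexts or from other agents' data is studied by Hao et al. (2020), Papini et al. (2021), Jung et al. (2020) and Kang and Kumar (2022). Kang and Kumar (2023) let users opt out of tracking, but do not protect those who opt in. Shariff and Sheffet (2018) protect a single interaction.

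The closest bandit work is that of Huang et al. (2023), who also protect entire histories. They assume that each client's own contexts are diverse, and under a margin condition they prove logarithmic lower bounds and polylogarithmic upper bounds. Their upper bound needs the number of clients to grow like $\ln^{1.5}T$ for fixed $\varepsilon$. In our setting only the population is diverse, and its size is fixed. We are not aware of an earlier iterated-logarithm law, or of earlier exact constants, for this problem.

Several of our tools have precedents.

- PCFT follows propose-test-release and the distance-to-instability method [Dwork and Lei (2009); Thakurta and Smith (2013)]. Tower-like schedules appear in learning with few adaptive rounds [Agarwal et al. (2017)].
- Theorem 7 uses fingerprinting as in Bun et al. (2014), with the grouping device of Steinke and Ullman (2016). Jain et al. (2023) embed many queries into one stream. The new step is Lemma 6, which obtains such an embedding from a regret bound at just two stationary instances.
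- Lemma 8 is an infinite-horizon relative of the threshold-monitor lower bound of Cohen et al. (2024), who also insert changes where they escape the factor $e^\varepsilon$. They note the random-disclosure scheme as well. Mehrotra et al. (2026) prove related impossibility results for identification in the limit under pure privacy.
- The uniform rank in Algorithm 2 is analogous to uniform additive noise for $(0,\delta)$-privacy [Geng and Viswanath (2016)].

Theorem 1 is asymptotic in $T$ and determines the number of logarithms only up to a universal factor. Finding the exact number is open. We also do not determine whether one policy can approach the values in Theorems 10 and 11 at all instances simultaneously.

## Appendix A. Proof of Lemmas and Theorems

By taking $C_1$ large, we may assume under (3) that $k-d$, $\kappa$ and $\ln(1/\delta)$ exceed any given universal constant.

**Proof of Theorem 5.** For large $C_1$ we have $K\ge C_0$ and $\sqrt K\ge\ln(1/\delta)$. Lemma 3 therefore applies, with errors at most $(k-d)/8\le w$. For large $T$ we have $t_1\ge1$ and $t_\ell\ge2t_{\ell-1}$ for all $\ell$.

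*Privacy.* Fix the arrivals and two tables that differ in one row. Given $\pi_1,\dots,\pi_\ell$, the entries read in stage $\ell$ are determined, and $y_i$ depends only on row $i$. So the query is 1-sensitive, and the vectors $y,y'$ obtained from the two tables differ in at most one coordinate.

An answer $\tilde q\le w$ can occur only if the true value is at most $2w$. If this holds for both $y$ and $y'$, their minimizers have the same optimal assignment by Lemma 4. In every case, then, there is one $\pi^\circ\in\Pi$, determined by the pair of tables and by $\pi_1,\dots,\pi_\ell$, such that both runs obey the rule
$$\pi_{\ell+1}=\pi^\circ\ \text{ if }\tilde q\le w,\qquad \pi_{\ell+1}=\pi_\ell\ \text{ otherwise}.$$
The two runs are thus interactions of the same adaptive analyst with the mechanism of Lemma 3. All pulls are the same function of the answers in both runs, so (2) holds.

*Regret.* Let $D_\ell$ be the event that $q_{\pi_\ell}(y,\beta)>0$ in stage $\ell$. By (1), except with probability $Ce^{-ct_\ell}$, every agent arrives at least $t_\ell/4$ times in $(t_\ell/2,t_\ell]$. Given the arrivals and the earlier stages, the rewards of stage $\ell$ are independent Gaussians. Hence $P_\beta(D_\ell)\le Ce^{-ct_\ell}$, with constants independent of $\beta$ and $B$.

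Outside $D_\ell$ the query has value $0$, so $\tilde q\le w$. By Lemma 4, $\pi_{\ell+1}$ is then the optimal assignment of $\beta$. Each pull costs at most $2$, so Cauchy–Schwarz and (1) give
$$E_\beta[Regret(T)]\le Ct_1+C\sum_{\ell=1}^Kt_{\ell+1}e^{-ct_\ell/2}.$$
With $B=2/c$, each term of the sum equals $1$. Finally, $t_1\sim B\ln^{(K)}T$. ∎

**Proof of Lemma 6.** We use the following consequence of the data-processing inequality:
$$Q(E)\le\frac{KL(Q\|P)+\ln2}{\ln(1/P(E))}. \tag{4}$$
Let $H=\frac12\sum_ih_i^2$, and let $G_\ell$ be the event that $\tau_\ell/2\le N^{(i)}(\tau_\ell)\le2\tau_\ell$ for all $i$. Note that $1\le R\le\tau_{\ell-1}\le b_\ell/2$. For all $B$ above a threshold depending only on $g$,
$$\ln\frac{gb_\ell}R\ge\frac{B\tau_{\ell-1}}2,\qquad \ln\frac{g(\tau_\ell/2-b_\ell)}R\ge\frac{Bb_\ell}2. \tag{5}$$

*Column $\ell$ is all zeros.* The event $E=G_\ell\cap\{\hat z_\ell=1\}$ is determined by the arrivals, the seed and the entries of index at most $2\tau_\ell$. Among these entries, $Q_z$ and $P_\beta$ differ only for arm $m$ at indices up to $2\tau_{\ell-1}$. The divergence between the restricted laws is therefore at most $2H\tau_{\ell-1}$.

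Under $\beta$, each pull counted by $W$ costs at least $g$, so $P_\beta(E)\le R/(gb_\ell)$. By (4) and (5), $Q_z(E)\le(4H+2)/B$.

*Column $\ell$ is all ones.* Let $E=G_\ell\cap\{\hat z_\ell=0\}$. To decide whether $E$ occurs, run the policy until time $\tau_\ell$, stopping early if it selects a pull that makes $W$ exceed $b_\ell$. On $G_\ell$, this reads only entries of index at most $2\tau_\ell$. For agents outside $A_m$, it reads arm-$m$ entries only up to index $b_\ell$.

Among these entries, $Q_z$ and $P_{\beta'}$ differ only for arm $m$: at indices up to $2\tau_{\ell-1}\le b_\ell$ for witnesses, and up to $b_\ell$ for agents outside $A_m$. The divergence between the restricted laws is therefore at most $Hb_\ell$.

On $E$, agent $j$ pulls arms other than $m$ at least $\tau_\ell/2-b_\ell$ times, so $P_{\beta'}(E)\le R/(g(\tau_\ell/2-b_\ell))$. By (4) and (5), $Q_z(E)\le(2H+2)/B$.

Since $\tau_\ell\ge B$, (1) gives $P(G_\ell^c)\le Ce^{-cB}$. Choose $B$ so large that $(4H+2)/B+Ce^{-cB}\le1/(4K)$, and take a union bound over the columns. ∎

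**Proof of Theorem 7.** We use the codes of Tardos (2008), in the formulation of Bun et al. (2014). There is a universal $C_2$ such that, for all $u\ge2$ and $0<\xi<1/2$, there is a random pair consisting of a matrix $Z\in\{0,1\}^{u\times K}$, with $K\le C_2u^2\ln(u/\xi)$, and a map $\mathrm{Tr}:\{0,1\}^K\to\{1,\dots,u,\bot\}$, satisfying the following.

- (a) If $\hat z$ is computed from $Z$ by a randomized rule, then the probability that $\hat z$ agrees with all constant columns and $\mathrm{Tr}(\hat z)=\bot$ is at most $\xi$.
- (b) If $\hat z$ is computed from the rows of $Z$ other than row $a$, then $P(\mathrm{Tr}(\hat z)=a)\le\xi$.

Put
$$r=k-d+1,\qquad s=\Bigl\lfloor\frac{\ln(1/\delta)}{4\varepsilon}\Bigr\rfloor,\qquad u=\lceil r/s\rceil,\qquad\xi=\delta.$$
By (3), $s\ge\ln(1/\delta)/(8\varepsilon)$ and $r/s\ge4\sqrt{\kappa/\ln(1/\delta)}\ge2$. Hence $us\le2r$ and $u\le32\varepsilon(k-d)/\ln(1/\delta)$. Since also $u\le k\le1/\delta$, we obtain $K\le2048C_2\kappa$.

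Take a private policy with expected regret at most $R$ at both instances, where $R\ge1$. Take $B$ from Lemma 6, and suppose that $\tau_K\le T$. Divide $F$ into $u$ possibly empty groups of size at most $s$, and form $z$ by giving row $a$ of $Z$ to each member of group $a$. Run the policy under $Q_z$. Every constant column of $Z$ gives a constant column of $z$, so Lemma 6 and (a) yield
$$P(\mathrm{Tr}(\hat z)\ne\bot)\ge3/4-\delta\ge1/2. \tag{6}$$

Now fix $a$ and repeat the experiment with the rows of $z$ in group $a$ set to zero. By (b), $a$ is traced with probability at most $\delta$ in this experiment. Condition on $(Z,\mathrm{Tr})$ and use the same Gaussian noise in both experiments. The tables then differ in at most $s$ rows, all in $F$, and $\hat z$ is a function of $V^{-F}$. Applying (2) at most $s$ times and averaging shows that, in the original experiment,
$$P(\mathrm{Tr}(\hat z)=a)\le e^{s\varepsilon}\delta+se^{s\varepsilon}\delta\le2s\delta^{3/4}.$$
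The sum over $a$ is at most $4r\delta^{3/4}\le4k^{-1/2}<1/2$, contradicting (6).

Therefore $\tau_K>T$. This means that $R$ exceeds the $2K$-fold iterate of $x\mapsto(\ln x)/B$ at $T$, which is asymptotic to $B^{-1}\ln^{(2K)}T$. So $R^*(T)\ge\ln^{(2K+1)}T$ for large $T$. For large $C_1$ we have $2K+1\le C_1\kappa$. ∎

**Proof of Lemma 8.** We use induction on $|F|$. If $F=\emptyset$, then $P=Q$. Otherwise fix $i\in F$ and $\eta>0$. The finite prefixes of $V^{-F}$ generate its $\sigma$-field. Hence there are an integer $L$ and an event $E_L$, determined by the part of $V^{-F}$ covering the first $L$ arrivals, with $P(E\triangle E_L)\le\eta$.

Consider the law for row $i$ that follows $P$ at indices up to $L$ and follows $Q$ afterwards. Let $P'$ and $Q'$ be obtained from $P$ and $Q$ by giving row $i$ this law. We make three observations.

- The laws $Q'$ and $Q$ differ in the means of finitely many Gaussian entries, so they have the same null sets and $Q'(E)=0$. Since $P'$ and $Q'$ differ only in the rows of $F\setminus\{i\}$, induction gives $P'(E)\le(|F|-1)\delta$.
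- The first $L$ arrivals read only entries of index at most $L$, so $P'(E_L)=P(E_L)$.
- The tables under $P$ and $P'$ can be coupled to differ only in row $i$, so (2) gives $P'(E\triangle E_L)\le e^\varepsilon\eta+\delta$.

Together these give
$$P(E)\le P'(E_L)+\eta\le P'(E)+\delta+(1+e^\varepsilon)\eta\le|F|\delta+(1+e^\varepsilon)\eta.$$
Let $\eta\to0$. ∎

**Proof of Lemma 9.** Let $Q$ draw the rows in $F$ from $\beta'$ and the other rows from $\beta$. Since $J$ is a function of $V^{-F}$, by Lemma 8 it suffices to prove that $\liminf J(T)/\ln T\ge1$ holds $Q$-almost surely. We use the change of measure of Lai and Robbins (1985).

The log-likelihood ratio of $Q$ to $P_{\beta'}$ for the history up to time $T$ is
$$\Lambda_T=\sum_{i\notin F}\ \sum_{p\le N_m^{(i)}(T)}\Bigl(\tfrac12h_i^2-h_i\bigl(X^{(i)}_{m,p}-\alpha^{(i)}\beta_m\bigr)\Bigr).$$
Fix $\gamma\in(0,1)$. By the strong law of large numbers, applied to each row, there is a $Q$-almost surely finite $Y$ such that $\Lambda_T\le(1+\gamma)J(T)+Y$ for all $T$. Define
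$$D_T=\bigl\{J(T)\le(1-\gamma)\ln T,\ \ \Lambda_T\le(1-\gamma^2/2)\ln T,\ \ N^{(j)}(T)\ge T/2\bigr\}.$$
Since $h_j\ne0$, on $D_T$ agent $j$ pulls arms other than $m$ at least $T/2-C\ln T$ times. Markov's inequality gives $P_{\beta'}(D_T)\le T^{-1+o(1)}$, and therefore
$$Q(D_T)\le T^{1-\gamma^2/2}P_{\beta'}(D_T)\le T^{-\gamma^2/2+o(1)}.$$

By Borel–Cantelli, $Q$-almost surely only finitely many of the events $D_{2^\ell}$ occur. Almost surely, for large $T$, the third condition in $D_T$ holds and the first implies the second. Hence $J(2^\ell)>(1-\gamma)\ln2^\ell$ for all large $\ell$. As $J$ is nondecreasing, $\liminf J(T)/\ln T\ge1-\gamma$. Let $\gamma\to0$ along a sequence. ∎

**Proof of Theorem 1.** Part (i) follows from Theorem 5, because $\ln^{(K)}T=o(\ln^{(K-1)}T)$ and $K-1\ge\lceil c_1\kappa\rceil$ for a small universal $c_1$.

For (ii), we construct a pivotal pair. Take distinct unit vectors $e_1,\dots,e_{|M|}$, in angular order, in the positive quadrant of a coordinate plane. Put $\beta_m^\circ=e_m/2$. Place $k$ agents near each $e_m$, and $n-k|M|-1$ more near $e_2$. Choose them generically, and so close that each has distinct means in $(-1,1)$ and prefers the corresponding arm.

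Place the last agent $j$ near $(e_1+e_2)/2$, on the hyperplane orthogonal to $e_1-e_2$. Arms $1$ and $2$ are tied as its best arms, and it has no other ties. No other agent lies on this hyperplane, so the span of any $d-1$ other agents meets it in a proper subspace. We can therefore choose $\alpha^{(j)}$ so that any $d$ features are linearly independent.

Let $v\ne0$ be orthogonal to $d-1$ of the agents near $e_1$. It is orthogonal to no other agent, and we may assume that $\alpha^{(j)}v>0$. Define $\beta$ and $\beta'$ by replacing $\beta_1^\circ$ with $\beta_1^\circ-\lambda v$ and $\beta_1^\circ+\lambda v$, respectively. For small $\lambda>0$, agent $j$ prefers arm $2$ under $\beta$ and arm $1$ under $\beta'$, and all other preferences are unchanged. For small $g$, this is a pivotal pair in $\Theta(k,g)$ with $k-d+1$ witnesses. Theorem 7 now gives (ii).

For (iii), suppose that the expected regret is $o(\ln T)$ at $\beta'$. Apply Lemma 9 with $F$ the set of witnesses. Only agents outside $A_1$ contribute to $J$, so $J(T)\le C\,Regret(T)$ under $\beta$. Since $|F|\delta\le1/k<1$, Fatou's lemma gives $\liminf E_\beta[Regret(T)]/\ln T>0$. ∎

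**Proof of Theorems 10 and 11.**

*Impossibility in Theorem 10.* Fix $m\ne m_j^*$ and a set $S\subseteq A\setminus\{j\}$ of size $d-1$. Choose $v$ orthogonal to the features of $S$, with $\alpha^{(j)}v=1$. Replace $\beta_m$ by $\beta_m+\lambda v$, where $\lambda>\Delta_m^{(j)}$. For all but finitely many such $\lambda$, this gives an instance $\beta'$ in which $m$ is optimal for $j$.

Apply Lemma 9 with $F=A\setminus(S\cup\{j\})$. Here $|F|=n-d$ and $J(T)=\lambda^2N_m^{(j)}(T)/2$, so Fatou's lemma gives
$$\liminf_{T\to\infty} \frac{E_\beta[N_m^{(j)}(T)]}{\ln T}\ge\bigl(1-(n-d)\delta\bigr)_+\frac2{\lambda^2}.$$
Let $\lambda\downarrow\Delta_m^{(j)}$, multiply by $\Delta_m^{(j)}$, and sum over $m$.

*Impossibility in Theorem 11.* Let $m$ minimize $|A_m|$. Choose $j\notin A_m$ and a set $S\subseteq A_m$ of size $\min\{d-1,|A_m|\}$. Construct $\beta'$ as above, and let $F=A_m\setminus S$. Only agents outside $A_m$ contribute to $J$, so finite regret under $\beta$ implies that $J$ is bounded. By Lemma 9, this has probability at most $|F|\delta=(|A_m|-d+1)_+\delta$.

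*The policies.* We use the single-agent UCB of Lattimore and Szepesvári (2020, Theorem 8.1). Its expected regret after $\nu$ pulls is at most $(c_j^*+o(1))\ln\nu$, where $c_j^*=\sum_{m\ne m_j^*}2/\Delta_m^{(j)}$. We run Algorithm 2 as follows.

- For Theorem 10, only $j$ is trusting, the only group is $A\setminus\{j\}$, and $r=n-d$. At its $\nu$th arrival, a watcher pulls an arm that it has pulled fewer than $\ln^2\nu$ times, if there is one. On its remaining arrivals it runs its own UCB. Its expected regret is $O(\ln^2T)$.
- For Theorem 11, all agents are trusting, the groups are the sets $A_m$, and $r=\min_m|A_m|-d+1$. We may assume that $r\ge1$, since otherwise the claimed value is $0$.

*Privacy.* Fix the arrivals and the table. Define each watcher's flag time, possibly $\infty$, in the run with the alarm disabled. It depends only on that watcher's row. The two runs agree until the alarm, so the alarm time in step 4 is the minimum over $G$ of the $U_G$th smallest flag time in $G$.

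Now change the row of a watcher $i\in G$. Before and after the change, the multiset of the $r$ smallest flag times in $G$ contains the $r-1$ smallest flag times of $G\setminus\{i\}$. The law of the $U_G$th smallest therefore moves by at most $1/r$ in total variation. The other groups are unaffected and use independent ranks. So the law of the alarm time moves by at most $\min\{1,r\delta\}/r\le\delta$.

The pulls of the other agents are functions of their own rows, the arrivals and the alarm time. The row of an agent who is not a watcher affects nobody else. This proves (2) with $\varepsilon=0$.

*Consistency.* At any instance $\beta'$, a trusting agent's expected regret after the alarm is $O(\ln T)$. If $\beta'$ has the same optimal assignment as $\beta$, its regret before the alarm is zero.

Otherwise, Lemma 2 gives an arm $m$, and $r$ members of one group who sample $m$, whose means for $m$ differ from those of $\beta$ by at least $3\rho$. Consider the run with the alarm disabled, and let $t$ be large. Except with probability $Ce^{-ct}$, each of these watchers has at least $p=\lfloor\ln^2(t/4)\rfloor$ rewards from $m$ by time $t$. The average of its first $p$ rewards is within $\rho$ of the reference mean with probability at most $2e^{-2\rho^2p}$.

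Thus the probability of no alarm by time $t$ decays faster than every power of $t$. By (1) and Cauchy–Schwarz, the expected number of arrivals before the alarm is finite. The policy is consistent.

*Performance at $\beta$.* Given any arrivals, the probability that a flag is ever raised is at most
$$\eta_L=2n|M|\sum_{p\ge L}e^{-p\rho^2/2}.$$
So with probability at least $\min\{1,r\delta\}-\eta_L$ the alarm never sounds, and the trusting agents have zero regret. Letting $L\to\infty$ proves Theorem 11.

For Theorem 10, the rewards collected after the alarm are independent of the past. Conditioning on the arrivals and the alarm time, and then using Jensen's inequality and (1), we obtain
$$\limsup_{T\to\infty}\frac{E_\beta[Regret^{(j)}(T)]}{\ln T}\le\bigl((1-(n-d)\delta)_++\eta_L\bigr)c_j^*.$$
Letting $L\to\infty$ completes the proof. ∎
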